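# Optimal Information-theoretically Safe Networks against All Gradient-based Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Gao added a secret random linear map to a Relu network and proved that certain prescribed attacks then move in a random direction. In this paper, information-theoretic safety is obtained against all gradient-based attacks, and its price is determined. It is proved that every 1-Lipschitz Relu network $F$ on $[0,1]^n$ can be replaced by a uniformly close random Relu network of polynomial size, whose exact values and gradients at any $q$ adaptively chosen points can be simulated from values of $F$ and $q$ gradients of $F$ with independent Gaussian noise. Consequently, if the Lipschitz constant may grow to $\Lambda$, then a gradient query is worth only $\widetilde O(1+n/\Lambda^2)$ value queries per class, and attacking a linear classifier takes $\Omega(\min\{\Lambda^2,n\})$ queries instead of one. The first bound is optimal up to a logarithm and the second up to a constant. Finally, the bounded noise distributions that exact gradients can imitate in this way are shown to be precisely the gradient Young measures of mean zero.

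## 1 Introduction

Deep neural networks (DNNs) have adversarial samples [27], and these are usually found by following a gradient [12, 18]. Many defenses therefore try to make the gradient uninformative. This is known as gradient masking [24], and such defenses have repeatedly been broken by attacks adapted to them [3, 29].

Yu and Gao [31] proposed to put gradient masking on a cryptographic footing. In their gradient-based model, the parameters are secret and the attacker obtains the exact value and gradient of the network at points of its choice. They write $F(x)=W_xx+B_x$, classify with the bias part $B_F(x)=B_x$, and release $F(x)+W_Rx$ for a random matrix $W_R$. They prove that some specific attacks, such as FGSM with two classes, then produce a uniformly random direction.

The matrix $W_R$ is a one-time pad, and it cancels when two gradients are subtracted. One would like a new matrix for each query. But the answers must be the true gradients of one continuous function, and the attacker may use arbitrarily close queries to exploit this. In this paper, we show that a single fixed network can nevertheless behave as if the matrix were redrawn every time, and that this is the best that masking can do.

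### 1.1 Contributions

Let $F:\mathbb R^n\to\mathbb R^m$ be a Relu DNN, scaled to be 1-Lipschitz. A *mask* replaces $F$ by a random $\Lambda$-Lipschitz Relu DNN $\widetilde F$ that is uniformly close to $F$. The bound $\Lambda$ is the cost of the mask, since it is the factor lost in a Lipschitz robustness certificate.

First, a mask that is safe against all gradient-based attacks is constructed (Theorem 4.1). Whatever an attacker of unlimited computing power sees in $q$ adaptive queries to $\widetilde F$ can be simulated from $(m+1)q$ values of $F$ and $q$ gradients of $F$, each with fresh Gaussian noise. The mask is $\widetilde F(x)=F(x+u)+H(x)$, where $u$ and $H$ do not depend on the weights of $F$, and $H$ has size polynomial in $q$ and the other parameters. No retraining, state, or randomness at query time is needed.

Second, the worth of a gradient is determined (Theorem 4.2). An unmasked gradient can do the work of $n$ function values. A masked one can be simulated from $\widetilde O(1+n/\Lambda^2)$ values per class, for every network and every goal of the attacker. No mask can reduce this below $\Omega(n/\Lambda^2)$. Thus gradient-based attacks reduce to black-box attacks at $\Lambda\approx\sqrt n$, and not earlier.

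Third, the optimal protection against adversaries is found for linear classifiers (Theorem 4.3). Under the best mask, finding a near-minimal adversary takes $\Theta(\min\{\Lambda^2,n\})$ queries.

Fourth, all bounded noise distributions that masks of unrestricted size can realize are characterized (Theorem 4.4). For one output, the only condition is that the noise has mean zero. For several outputs, the condition is Jensen's inequality for quasiconvex functions.

### 1.2 Related work

There are two main lines of related work: defenses that disturb the attacker's information, and lower bounds for nonsmooth optimization.

In the first line, the closest work is [31], whose guarantees concern a fixed list of attacks. Gradients on a data manifold can be changed without changing the outputs there [1], but an attacker can query off the manifold. Other defenses perturb inputs or scores to mislead attackers who see only values [9, 25]. Głuch and Urbanke [10] use random partitions to obtain guarantees against label queries. On the side of the attacker, gradient queries can extract a network much faster than value queries [19], and extraction methods exploit the boundaries between linear regions [5].

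In the second line, maxima of random affine functions have served as hard instances since Nemirovski and Yudin [22]. Against a deterministic algorithm, one can build a Lipschitz function with useless gradients at the points that this algorithm will query [13, 17]. Kornowski [16] recently proved a tight lower bound for finding Goldstein stationary points with exact gradients, which equals the known rate with stochastic gradients. These results construct special functions for a particular task.

In this paper, the function is arbitrary and given in advance, and one mask works for all tasks and all randomized adaptive algorithms. We know of no earlier reduction of this kind from exact to stochastic gradients. The definition of safety follows the simulation paradigm of cryptography [11]. The construction uses shifted grids [7], universal hashing [6], folding [28], and bit extraction [4]. The description of gradient Young measures is due to Kinderlehrer and Pedregal [15]. What is new in Theorem 4.4 is that each of them can be maintained against adaptive queries.

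The paper is organized as follows. Masks and safety are defined in section 2. Two attacks that limit what masks can do are given in section 3. The main theorems and the construction are given in section 4, and conclusions in section 5. The longer proofs are in the appendices.

## 2 Masks of a DNN

### 2.1 The standard DNN and its gradient

Let $\mathbb I=[0,1]$, let $[n]=\{1,\dots,n\}$, and let $|\cdot|$ be the Euclidean norm. A map into $\mathbb R^m$ is called $\Lambda$-Lipschitz if each coordinate is. Denote by $\mathcal N_s$ the set of 1-Lipschitz Relu DNNs $F:\mathbb R^n\to\mathbb R^m$ with at most $s$ hidden neurons, including the 1-Lipschitz affine maps. Any DNN can be scaled to be 1-Lipschitz without changing its labels.

For a piecewise linear map $H$ and a point $x$, exactly one affine map agrees with $H$ on the curve $x+(t,t^2,\dots,t^n)$ for all small $t>0$. Denote this affine map by $[H]_x$ and its matrix by $\nabla H(x)$. This is the lexicographic derivative [23]. It is linear in $H$, and it is the usual gradient wherever $H$ is differentiable. Knowing $[H]_x$ is the same as knowing $H(x)$ and $\nabla H(x)$. In the notation of [31], $[F]_x(y)=W_xy+B_x$.

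### 2.2 Information-theoretic safety

A *mask* on $\mathcal N_s$ with *Lipschitz bound* $\Lambda$ and *distortion* $\eta$ assigns a Relu DNN $\widetilde F$ to each $F\in\mathcal N_s$ and a random secret key. For every key, $\widetilde F$ must be $\Lambda$-Lipschitz on $\mathbb I^n$ and satisfy
$$\|\widetilde F(x)-F(x)\|_\infty\le\eta\qquad(x\in\mathbb I^n).$$
So the label is unchanged wherever the largest score leads by more than $2\eta$.

A *gradient-based attack* with $q$ queries is any randomized algorithm that adaptively chooses $x_1,\dots,x_q\in\mathbb I^n$ and receives $[\widetilde F]_{x_t}$. Its *view* consists of its random coins and these answers. Its running time and precision are unrestricted.

A *noise* is a family $\nu=(\nu_W)$ of distributions on $\mathbb R^{m\times n}$, indexed by the matrices $W$ whose rows have norm at most 1. A *noisy gradient* of $F$ at $y\in\mathbb R^n$ is $\nabla F(y)+N$, where $N\sim\nu_{\nabla F(y)}$ is drawn afresh at every call.

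**Definition 2.1.** A mask is *$(q,\varepsilon)$-safe with noise $\nu$* if there is a randomized simulator, the same for all $F\in\mathcal N_s$, with the following properties.

1. It answers each query using at most $m+1$ values of $F$ and at most one noisy gradient of $F$.
2. For every $F$ and every attack with $q$ queries, the view against $\widetilde F$ and the view against the simulator are within $\varepsilon$ in total variation.

The attack may depend on $F$, so the definition allows any side information that is independent of the key.

## 3 Attack methods for masked networks

### 3.1 Radial attack

The mask in [31] preserves the bias part, while ours preserves the values. The next proposition shows why this change is needed.

**Proposition 3.1.** Let $F,\widetilde F$ be Relu DNNs with $B_{\widetilde F}=B_F$ almost everywhere on $\mathbb I^n$, and let $0<t<1$. Then for almost every $x\in\mathbb I^n$,
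$$\nabla\widetilde F(x)-\nabla\widetilde F(tx)=\nabla F(x)-\nabla F(tx).$$

*Proof.* Every affine piece of $H=\widetilde F-F$ on $\mathbb I^n$ has zero constant term. So the continuous map $t\mapsto H(tx)/t$ takes finitely many values on $(0,1]$ and is constant. Differentiating $H(tx)=tH(x)$ in $x$ gives $\nabla H(tx)=\nabla H(x)$. ∎

For example, for $b<0$ the bias part of $\mathrm{Relu}(\langle w,x\rangle+b)/b$ is the indicator of the half-space $\langle w,x\rangle+b>0$. Take a generic $x$ in this half-space and a small $t$. The queries $x$ and $tx$ reveal $w/b$ exactly, whichever bias-preserving mask is used.

### 3.2 Averaging attack

Averaging gradients at random points is a standard way to attack masking [3, 29]. It works against every mask.

**Proposition 3.2.** Let $\widetilde F$ be $\Lambda$-Lipschitz and within $\eta$ of $F$. Let $X_1,\dots,X_q$ be independent and uniform in an axis-parallel cube of side $a$ in $\mathbb I^n$. Then for each $l\in[m]$,
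$$\mathbb E\Big|\frac1q\sum_{t=1}^q\nabla\widetilde F_l(X_t)-\mathbb E\nabla F_l(X_1)\Big|^2\le\frac{\Lambda^2}q+\frac{4n\eta^2}{a^2}.$$

*Proof.* The variance is at most $\Lambda^2/q$. Integration along the $k$-th axis gives $|\mathbb E\,\partial_k(\widetilde F_l-F_l)(X_1)|\le2\eta/a$, which bounds the bias. ∎

## 4 Information-theoretic safety against gradient-based attacks

### 4.1 Safety under the Gaussian distribution

The following is the main result. Its proof is given in Appendix A.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds. Let $n,m,s,q\ge1$, $\sigma>0$, and $\varepsilon,\eta\in(0,1)$, and put $p=2nmsq(1+\sigma)/\varepsilon$. Then there is a mask
$$\widetilde F(x)=F(x+u)+H(x)$$
on $\mathcal N_s$, with $(u,H)$ independent of $F$, such that:

1. it is $(q,\varepsilon)$-safe with the noise whose entries are independent $N(0,\sigma^2)$ variables;
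2. it has distortion $\eta$ and Lipschitz bound $1+\varepsilon+\sigma(\sqrt n+C\sqrt{\ln p})$;
3. $H$ is a Relu DNN with at most $(p+\ln(1/\eta))^C$ neurons.

If $\sigma\ge\sqrt{mq}/\varepsilon$, then by Pinsker's inequality the noisy gradients can be replaced by pure noise at a further cost of $\varepsilon/2$. The whole view is then simulated from $(m+1)q$ values.

### 4.2 Construction of the mask

The network $H$ is a sum $Z+h$.

The part $h$ supplies the noise. A median of many random affine functions is uniformly small on a cube, although its gradient is always the full gradient of one of them. Thus $h$ has tiny values and large random gradients, and each of its affine functions is used only in one small cube.

This is not enough near a boundary between linear regions of $F$. Two close queries on opposite sides would receive the same noise, and their difference would be exact. The secret shift $u$ moves these boundaries. The part $Z$ is a faint random function with many scales, which prevents the attacker from locating them again.

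Put $\Omega=[-1,2]^n$ and $\theta=\varepsilon/2$. Let $M$ be the least power of two greater than $nq$. Let $r_0$ be the largest integer power of two not exceeding $\eta/(2\sqrt n)$, and let $r_j=r_0(8M)^{-j}$. The integers $J,T,K$, with $K$ odd, and the reals $D,\kappa$ are fixed in Appendix A.

For $0\le j\le J$ and $0\le a<M$, the grid $\Gamma_{j,a}$ of *level* $j$ consists of the half-open cubes
$$Q=z_Q+[0,r_j)^n,\qquad z_Q\in r_j\big(\mathbb Z^n+\tfrac aM(1,\dots,1)\big),$$
that meet $\Omega$. Let $d_Q(x)$ be the distance from $x$ to the complement of $Q$, and put
$$\varphi_Q=\min\{\mathrm{Relu}(d_Q-r_{j+1}),\ r_{j+1}\}.$$

A *record* consists of independent vectors $\zeta\sim N(0,I_m)$ and $(\xi_{l,i},b_{l,i})\sim N(0,\sigma^2I_{n+1})$ for $l\in[m]$, $i\in[K]$. It is *good* if

- **(G1)** $\|\zeta\|_\infty\le D$, and $|\xi_{l,i}|\le\sigma(\sqrt n+D)$ for all $l,i$;
- **(G2)** $|\operatorname{med}_{i}(\langle\xi_{l,i},y\rangle+b_{l,i})|\le\theta/(8M)$ for all $l$ and all $y\in\mathbb I^n$.

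Given a record for each cube, define
$$Z=\kappa\sum_Q\zeta_Q\,\varphi_Q,\tag{1}$$
where the sum is over all cubes of all grids. For the cubes of level $J$, define
$$\pi_{Q,l,i}(x)=\theta d_Q(x)+\langle\xi_{Q,l,i},x-z_Q\rangle+r_Jb_{Q,l,i},$$
$$h_{Q,l}=\operatorname{med}_{i\in[K]}\pi_{Q,l,i},\qquad h_l(x)=\max_{Q\ni x}h_{Q,l}(x).\tag{2}$$
The maximum is over the $M$ cubes of level $J$ that contain $x$.

> **Algorithm 1: Mask**
>
> 1. Draw $u$ uniformly from $[0,r_0]^n$.
> 2. Draw a table of $T$ independent records, conditioned on all being good.
> 3. Name each cube by the binary digits of its level, grid, and position, padded to a common length. Draw a uniformly random $\mathbb F_2$-linear map from names to $\log_2T$ bits. Give each cube the record at the resulting address.
> 4. Output $\widetilde F(x)=F(x+u)+Z(x)+h(x)$.

### 4.3 Optimality of the mask

The next theorem gives the rate of exchange between gradients and values.

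**Theorem 4.2.** Let $\Lambda\ge3$.

1. Suppose $L=\ln(4nmsq/\varepsilon)\le n$. For a suitable $\sigma\le1$, the mask of Theorem 4.1 has Lipschitz bound $\Lambda$, and the view of every attack with $q$ queries can be simulated within $3\varepsilon$ from
$$O\big(qmL\,(1+n/\Lambda^2)\big)$$
values of $F$ and no gradients.
2. Let $m=1$, $n\ge20$, $\eta\le1/(100\sqrt n)$, and $q=\lceil16\Lambda^2\rceil$. For every mask with Lipschitz bound $\Lambda$ and distortion $\eta$, simulating $q$ queries within $1/10$ from values alone requires $\Omega(qn/\Lambda^2)$ values.

By part 1, every lower bound for black-box attacks on $F$ gives a lower bound for gradient-based attacks on $\widetilde F$. This applies equally to finding adversaries and to extracting the model.

Now let $x_0$ be the center of $\mathbb I^n$, and for a unit vector $w$ let $F_w(x)=\langle w,x-x_0\rangle+1/8$. The decision boundary is at distance $1/8$ from $x_0$, and one unmasked gradient finds it. Say that an attack *succeeds* if it outputs $x$ with $|x-x_0|\le1/2$ and $\widetilde F_w(x)\le0$.

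**Theorem 4.3.** There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $\Lambda\ge3$, and $0<\eta\le1/(100\sqrt n)$.

1. Against every mask with Lipschitz bound $\Lambda$ and distortion $\eta$, an attack with $\min\{\lceil16\Lambda^2\rceil,n+1\}$ queries succeeds with probability at least $0.7$ for every $w$.
2. There is such a mask, of size polynomial in $n$ and $\ln(1/\eta)$, against which every attack with at most $c\min\{\Lambda^2,n\}$ queries succeeds with probability at most $0.1$ for uniformly random $w$.

Proofs of Theorems 4.2 and 4.3 are given in Appendix B.

### 4.4 Safety under general distributions

In this section, $W\mapsto\nu_W$ is weakly continuous, and every $\nu_W$ is supported on the matrices whose rows have norm at most $\lambda$, where $\lambda>0$.

Call $\nu$ *realizable with bound $\Lambda$* if for all $s,q$ there is a sequence of masks on $\mathcal N_s$, all with Lipschitz bound $\Lambda$, such that:

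- their distortions tend to $0$;
- they are $(q,\varepsilon_k)$-safe with noise $\nu$, where $\varepsilon_k\to0$;
- for every $F(x)=Wx$ in $\mathcal N_s$ and $X$ uniform in $\mathbb I^n$, the law of $\nabla\widetilde F(X)-W$ tends weakly to $\nu_W$.

A continuous function $f:\mathbb R^{m\times n}\to\mathbb R$ is *quasiconvex* in the sense of Morrey [20] if $\int_{\mathbb I^n}f(A+\nabla\psi)\ge f(A)$ for every matrix $A$ and every Lipschitz $\psi$ vanishing on $\partial\mathbb I^n$.

**Theorem 4.4.** The following are equivalent.

- (a) $\nu$ is realizable with some bound.
- (b) $\int f\,d\nu_W\ge f(0)$ for every $W$ and every quasiconvex $f$.
- (c) $\nu$ is realizable with every bound $\Lambda>1+\lambda$.

The proof is given in Appendix C. The implication (a)⇒(b) does not use safety. Hence any noise that masks can show to one random query can be maintained against any prescribed number of adaptive queries.

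A quasiconvex function is convex in each row. Linear functions, $2\times2$ minors, and their negatives are quasiconvex [8]. This gives the following consequences.

- For $m=1$, a noise is realizable if and only if it has mean zero.
- Every noise with independent rows of mean zero is realizable, by Jensen's inequality applied row by row. This includes both distributions of $W_R$ in [31].
- For $k>1$, one can realize the noise that independently replaces each row of the gradient by zero with probability $1-1/k$, and multiplies it by $k$ otherwise.
- For $m,n\ge2$, one cannot do this to all rows with a single coin. A $2\times2$ minor $f$ would satisfy $\int f\,d\nu_W=(k-1)f(W)$, whereas (b) forces this integral to vanish.

## 5 Concluding remarks

In this paper, it is shown that gradient masking can be information-theoretically safe against all attacks in the gradient-based model. Averaging recovers the smoothed gradient from any mask, and a mask of polynomial size leaves the attacker nothing beyond values and noisy gradients.

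The results assume exact real arithmetic and secret parameters. A mask makes adversaries more costly to find and does not remove them. The polynomial in Theorem 4.1 is large, and no practical defense is claimed.

Two questions remain. One is whether the logarithm in Theorem 4.2 can be removed. The other is which noises in Theorem 4.4 can be realized in polynomial size, since its proof gives no such bound.

## Appendix

### Appendix A. Proof of Theorem 4.1

We first fix the parameters and then prove six lemmas.

Let $\delta=\varepsilon/4$. Given $J$, let $T$ be the least power of two with $T\ge(qM(J+1))^2/\delta$.

Put $\alpha=\min\{1,\theta/(8M\sigma\sqrt{n+1})\}$. A standard normal variable lies in $(0,\alpha)$ with probability greater than $\alpha/5$. Suppose the empirical distribution of the $K$ points $(\xi_{l,i},b_{l,i})$ is within $\alpha/5$ of the Gaussian distribution on every half-space. Then their inner products with any vector $v$ have a median of absolute value at most $\alpha\sigma|v|$. Taking $v=(y,1)$ gives (G2). So by the Vapnik–Chervonenkis theorem [30], there is an odd $K$, polynomial in $n$, $1/\alpha$, and $\ln(mT/\delta)$, such that a record violates (G2) with probability at most $\delta/T$.

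Let $D=\sqrt{2\ln(3mKT/\delta)}$. By Gaussian concentration, a record violates (G1) with probability at most $(2m+mK)e^{-D^2/2}\le\delta/T$. Put
$$\kappa=\frac{\theta}{DM(J+1)},\qquad\rho=\sqrt n\,r_J,\qquad R=\frac{128M^2\sqrt{nmq(J+1)}}{\kappa},$$
$$I_0=s+1+\frac{m(n+1)}2\ln(1+R^2),\qquad\beta=2ns2^s(8M)^{-J}.$$
The numbers $T,K,D,1/\kappa,R$ are at most $(pJ)^{O(1)}$. Hence $I_0\le p^{O(1)}\ln(pJ)$, while $\ln(1/\beta)\ge J-p^{O(1)}$. We can therefore fix $J=p^{O(1)}$ such that
$$q(qI_0+1)\le\delta\ln(1/\beta).\tag{3}$$
In particular, $D=O(\sqrt{\ln p})$.

**Lemma A.1.** For every level $j$ and any $q$ or fewer points of $\Omega$, there is a grid $\Gamma_{j,a}$ in which each of these points $x$ satisfies $d_Q(x)\ge4r_{j+1}$ for the cube $Q$ containing it.

*Proof.* A real number is at distance less than $r_j/(2M)=4r_{j+1}$ from $r_j(\mathbb Z+a/M)$ for at most one $a$. The points have at most $nq<M$ coordinates in total. ∎

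**Lemma A.2.** Algorithm 1 satisfies parts 2 and 3 of Theorem 4.1.

*Proof.* By (G1), each of the $M(J+1)$ grids contributes to $Z$ a $\kappa D$-Lipschitz map bounded by $\kappa Dr_0$. So $Z$ is $\theta$-Lipschitz and bounded by $\theta r_0$.

By (G2), $|h_{Q,l}-\theta d_Q|\le\theta r_{J+1}$ on $Q$. For $x\in Q\in\Gamma_{J,a}$, put $h^a_l(x)=\mathrm{Relu}(h_{Q,l}(x)-2\theta r_{J+1})$. Then
$$0\le h_l^a(x)\le\theta\,\mathrm{Relu}(d_Q(x)-r_{J+1}).\tag{4}$$
Thus $h_l^a$ vanishes near the boundaries of the cubes and is continuous. By Lemma A.1, $h_l\ge3\theta r_{J+1}$ on $\Omega$, so
$$h_l=2\theta r_{J+1}+\max_ah_l^a.$$
It follows that $h$ is $(\theta+\sigma(\sqrt n+D))$-Lipschitz and bounded by $\theta r_0$. The distortion is at most $\sqrt n\,r_0+2\theta r_0\le\eta$. This proves part 2.

For part 3, fix a grid $\Gamma_{j,a}$, and let $Q$ be its cube containing $x\in\Omega$. The function $d(x)=d_Q(x)$ is a minimum of $n$ triangle waves. Each wave is computed exactly by $O(\ln(2/r_j))$ folding maps.

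Next compute the binary digits of $x_k+2-r_ja/M$ down to the place $r_j$, by successive comparison and subtraction. Implement each comparison by a Relu ramp of width $r_{j+1}$. If $d(x)\ge r_{j+1}$, then the numbers compared always differ by at least $r_{j+1}$. In that case the digits are exact, and they give the name of $Q$ and the vector $x-z_Q$.

A Boolean circuit of polynomial size, written with Relu gates, now computes the indicators $e_1,\dots,e_T$ of the address of $Q$. Clip these to $[0,1]$. The contribution of the grid to $Z$ is
$$\kappa\sum_{k=1}^T\zeta^{(k)}\min\{e_k,\ \mathrm{Relu}(d-r_{j+1}),\ r_{j+1}\},$$
where $\zeta^{(k)}$ comes from the $k$-th record.

For $j=J$, let $h_l^{(k)}$ be the median in (2), computed by a sorting network from $d$, $x-z_Q$, and the $k$-th record. By (4),
$$h_l^a=\sum_{k=1}^T\min\{e_k,\ \mathrm{Relu}(d-r_{J+1}),\ \mathrm{Relu}(h_l^{(k)}-2\theta r_{J+1})\}.$$
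Where $d(x)<r_{j+1}$ the digits may be wrong, but both formulas then give the correct value $0$. The total size is polynomial in $p$ and $\ln(1/r_J)$, which proves part 3. ∎

In the *ideal model*, every cube has its own independent record, not conditioned on being good. The curve defining $[\,\cdot\,]_x$ initially stays in the half-open cubes that contain $x$. So $[Z]_x$ and $[h]_x$ are well defined in this model too, and depend only on the records of those cubes.

**Lemma A.3.** Fix $u$. Suppose an algorithm makes $q$ adaptive queries, and the answer at $x$ depends on the records only through the cubes containing $x$. Then its views under Algorithm 1 and in the ideal model are within $3\delta$.

*Proof.* Removing the conditioning on the table costs at most $2\delta$. Now draw each record when it is first needed. Given the hash function, the two experiments can be coupled to agree until two distinct visited cubes have the same address. In the ideal model, the at most $qM(J+1)$ visited cubes are independent of the hash function, and each pair collides with probability $1/T$. So a collision has probability at most $\delta$. ∎

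**Lemma A.4.** Let $t\le q$, $x_1,\dots,x_t\in\mathbb I^n$, and $v_1,\dots,v_t\in\mathbb R^m$. Suppose that

- $\|v_i\|_\infty\le\sqrt n\,r_0$ and $\|v_i-v_k\|_\infty\le2|x_i-x_k|$ for all $i,k$;
- $v_i=v_k$ whenever $|x_i-x_k|\le\rho$.

Then there are $c_Q\in\mathbb R^m$ with $\sum_Q|c_Q|^2\le R^2$ such that $\kappa\sum_Qc_Q\varphi_Q$ equals $v_i$ in a neighborhood of $x_i$ for every $i$.

*Proof.* At each level choose a grid by Lemma A.1, and keep only its cubes that contain some $x_i$. Two points in one kept cube $Q$ of level $j\ge1$ differ by less than $r_j$ in each coordinate. So they lie in the same kept cube $Q^+$ of level $j-1$.

For each kept cube choose one $x_i$ in it and set $v_Q=v_i$. At level $0$, set $v_{Q^+}=0$. Define
$$c_Q=\frac{v_Q-v_{Q^+}}{\kappa r_{j+1}}$$
for kept cubes of level $j$, and $c_Q=0$ for all other cubes.

For a kept cube, $\varphi_Q$ equals $r_{j+1}$ near each $x_i\in Q$ and vanishes near the other points. So near $x_i$ the sum telescopes to $v_Q$, where $Q\ni x_i$ is the kept cube of level $J$. That cube has diameter $\rho$, so $v_Q=v_i$.

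Finally, at most $q(J+1)$ coefficients are nonzero. Each satisfies
$$\|c_Q\|_\infty\le\frac{2\sqrt n\,r_{j-1}}{\kappa r_{j+1}}=\frac{128M^2\sqrt n}{\kappa},$$
where $r_{-1}=8Mr_0$. The lemma is proved. ∎

Freeze the gates of $F$ in one of the at most $2^s$ activation patterns. The input of each hidden neuron then becomes an affine function. Let $\Sigma$ be the union of the zero sets of all nonconstant functions obtained in this way. It consists of at most $s2^s$ hyperplanes. By induction on the layers, the activation pattern is constant on each component of $\mathbb R^n\setminus\Sigma$. Hence $[F]_y$ takes at most $2^s$ values for $y\notin\Sigma$.

Call $x$ *clear* if $\operatorname{dist}(x+u,\Sigma)>\rho$. Then $F(\cdot+u)$ is affine on a neighborhood of the closed ball of radius $\rho$ about $x$. This ball contains every cube of level $J$ that contains $x$.

Put $G=F(\cdot+u)+Z$. An *informed attack* knows $F$. At a clear query $x$ it receives both $[F]_{x+u}$ and $[G]_x$. At its first query that is not clear, it receives the symbol $\perp$ and is stopped.

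**Lemma A.5.** In the ideal model, an informed attack with $q$ queries is stopped with probability at most $\delta$.

*Proof.* We may fix the coins of the attack. Write its $t$-th answer as $(A_t,Y_t)$, where $A_t=[F]_{x_t+u}$ and $Y_t=[G]_{x_t}$. Set both to $\perp$ from the time it is stopped. Let $\mathcal V_t$ be the first $t$ answers. We show that each answer carries at most $I_0$ nats of information about $u$.

Since $A_t$ takes at most $2^s+1$ values,
$$I(u;A_t\mid\mathcal V_{t-1})\le s+1.$$

Now condition on a value of $(\mathcal V_{t-1},A_t)$ that does not contain $\perp$. This fixes $x_1,\dots,x_t$. Let $\zeta$ be the standard Gaussian vector of all coefficients in (1). For $i\le t$,
$$Y_i=\mu_i(u)+L_i\zeta,\qquad\mu_i(u)=A_i(\cdot+u),$$
where the linear map $L_i$ depends only on $x_i$ and has rank at most $m(n+1)$.

Let $\Pi$ be the orthogonal projection onto $\bigcap_{i<t}\ker L_i$. Given $u$, the history is a sequence of adaptively chosen linear measurements of $\zeta$. So the conditional law of $\zeta$ is that of $\zeta_u+\Pi g$. Here $g$ is standard Gaussian, and $\zeta_u$ is the least-norm solution of $L_i\zeta=Y_i-\mu_i(u)$, $i<t$.

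Fix one shift $u'$ consistent with the history, and let $u$ be any other. The map $\Delta=F(\cdot+u)-F(\cdot+u')$ is 2-Lipschitz and bounded by $\sqrt n\,r_0$. It is constant on the closed ball of radius $\rho$ about $x_i$, because $x_i$ is clear for both shifts and has the same piece $A_i$. Lemma A.4, applied to $v_i=\Delta(x_i)$, shows that the equations
$$L_ic=\mu_i(u)-\mu_i(u')\qquad(i\le t)$$
have a least-norm solution $c_u$ with $|c_u|\le R$.

It follows that $\zeta_{u'}=\zeta_u+(I-\Pi)c_u$. Therefore, given $u$, the answer $Y_t$ has the law of
$$\mu_t(u)+L_t\zeta_u+L_t\Pi g=\mu_t(u')+L_t\zeta_{u'}+L_t\Pi(c_u+g).$$
This is a fixed function of the projection of $c_u+g$ onto a fixed subspace of dimension at most $m(n+1)$. The capacity bound for the Gaussian channel [14] gives
$$I(u;Y_t\mid\mathcal V_{t-1},A_t)\le\frac{m(n+1)}2\ln(1+R^2).$$
By the chain rule, $I(u;\mathcal V_t)\le qI_0$ for all $t\le q$.

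A unit normal vector has a coordinate of absolute value at least $1/\sqrt n$. Hence, for fixed $x$, the point $x+u$ is within $\rho$ of a given hyperplane with probability at most $2\rho\sqrt n/r_0$. So a fixed $x$ fails to be clear with probability at most $\beta$.

Consider the event that the attack is stopped exactly at time $t$. It is determined by $(u,\mathcal V_{t-1})$, and it would have probability at most $\beta$ if these two were independent. If its true probability is $p_t$, then data processing for relative entropy gives
$$p_t\ln(1/\beta)-\ln2\le I(u;\mathcal V_{t-1})\le qI_0.$$
Summing over $t$ and using (3) proves the lemma. ∎

**Lemma A.6.** There is a simulator, with the budget of Definition 2.1, that can be coupled to the ideal model so that their answers agree until the first query that is not clear.

*Proof.* The simulator draws $u$, the $\zeta_Q$, and the offsets $b_{Q,l,i}$ itself. It treats each output coordinate $l$ separately, so we drop this index. Write $f=F_l(\cdot+u)$, and call the functions $\pi_{Q,i}$ *faces*.

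At a query $x$, order the faces of the cubes containing $x$ lexicographically by $(\pi(x),\nabla\pi(x))$. Almost surely this order is strict. By (2), it determines the *winner*, that is, the face $\pi$ with $[h]_x=[\pi]_x$. A face is *open* if it has won at an earlier query, and *closed* otherwise.

We first show that, almost surely, a closed face never has the same value as another face at a query. Fix a face, and fix all randomness except its offset $b$. Until this face wins, every answer belongs to a finite set of affine maps that does not depend on $b$. Hence all queries made while it is closed lie in a finite set that does not depend on $b$. At each point of this set, each other face ties with it for only one value of $b$. This proves the claim.

The ideal model can now be sampled lazily. Let $E_Q$ be the span of the vectors $x'-z_Q$ over the queries $x'\in Q$ made so far. Keep the whole vector $\xi$ of each open face, and only the projection of $\xi$ onto $E_Q$ for each closed face. At a new query $x$, proceed as follows.

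1. Enlarge the spaces $E_Q$ for $Q\ni x$, and draw the new components of the closed faces.
2. Compute all values $\pi_{Q,i}(x)$ and find the winner. By the claim, gradients are needed only to break ties between open faces.
3. If the winner is closed, draw the component of its $\xi$ in $E_Q^\perp$ and open it.

The undrawn components have not influenced any step. By induction and rotation invariance, they remain independent centered Gaussians with covariance $\sigma^2I$ on the spaces $E_Q^\perp$. So this procedure has the correct law.

Suppose that all queries so far are clear. Then $f$ is affine, with one gradient $w$, on all the cubes of level $J$ containing $x$. The answer has value $f(x)+Z(x)+\pi(x)$ and gradient
$$(w+\xi)+\theta\nabla d_Q(x)+\nabla Z(x),$$
where $\pi$, $\xi$, and $Q$ belong to the winner.

The simulator does not know $w$. It asks for $f(x)$ at every query. For each open face it stores $f(z_Q)$ and $g=w+\xi$ in place of $\xi$. Step 1 does not involve $w$. Step 2 can be done because an open face satisfies
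$$\langle\xi,x-z_Q\rangle=\langle g,x-z_Q\rangle-f(x)+f(z_Q),$$
and because adding $w$ to all gradients does not change their order.

In step 3, the simulator asks for $f(z_Q)$. It then knows $\langle w,x'-z_Q\rangle=f(x')-f(z_Q)$ for every query $x'\in Q$. This gives the projection of $w$, and hence of $g$, onto $E_Q$. For the remaining component of $g$, it projects a noisy gradient of $F_l$ at $x+u$ onto $E_Q^\perp$. This has exactly the required law.

The rows of the noise are independent, so one noisy gradient serves all $m$ coordinates. The values used are $F(x+u)$ and at most $m$ values $F(z_Q+u)$. ∎

*Proof of Theorem 4.1.* Parts 2 and 3 are Lemma A.2. In the ideal model, $h$ is independent of $(u,Z)$. An informed attack can therefore draw $h$ itself and run any given attack against $G+h$. By Lemma A.5, all queries are clear except with probability $\delta$. By Lemmas A.3 and A.6, the real and simulated views are within $4\delta=\varepsilon$. The theorem is proved. ∎

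### Appendix B. Proofs of Theorems 4.2 and 4.3

We first prove a lemma.

**Lemma B.1.** Let $n\ge4$, and let $w$ be uniform on the unit sphere. Suppose an algorithm receives $q\ge0$ independent samples from $N(w,\sigma^2I_n)$, makes $k$ adaptive exact linear measurements of $w$, and outputs a unit vector $v$. Then
$$\mathbb E\langle w,v\rangle^2\le\frac{q/\sigma^2+k+2}{n-3}.$$

*Proof.* Give the algorithm all samples at the start. Let $e_0$ be the direction of their sum, or any fixed direction if $q=0$. For a standard normal $g$ independent of $\chi^2_{n-1}$,
$$\mathbb E\langle w,e_0\rangle^2\le\mathbb E\,\frac{(\sqrt q/\sigma+g)^2}{\chi^2_{n-1}}=\frac{q/\sigma^2+1}{n-3}.$$
The posterior density of $w$ depends only on $\langle w,e_0\rangle$. Reveal this number too. The rest of $w$ is then uniform on a sphere of radius at most 1 in $e_0^\perp$.

Orthonormalizing the measurements and $v$ gives at most $k+1$ further directions $e_i$. By rotation invariance, choosing them adaptively does not change the joint law of the numbers $\langle w,e_i\rangle$. Each has second moment at most $1/(n-1)$. Since $v$ lies in the span of $e_0$ and these directions, the lemma follows. ∎

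*Proof of Theorem 4.2, part 1.* Take
$$\sigma=\min\Big\{1,\ \frac{\Lambda-2}{(1+C)\sqrt n}\Big\}.\tag{5}$$
Then $\ln p\le L\le n$, the Lipschitz bound is at most $\Lambda$, and $\sigma^{-2}=O(1+n/\Lambda^2)$.

The simulator of Lemma A.6 needs at most $mq$ samples from distributions $N(w,\sigma^2I_n)$, where $w=\nabla f(x)$ and $|w|\le1$. Its answers matter only at clear points $x$. At such a point, one further value of $f$ gives
$$\langle w,\xi\rangle=\frac{|\xi|}{\rho}\Big(f\big(x+\rho\,\xi/|\xi|\big)-f(x)\Big)$$
for any $\xi\ne0$.

Put $a^2=16\ln(6mq(1+\sigma^{-2})/\varepsilon)=O(L)$, $k=\lceil a^2/\sigma^2\rceil$, and $\sigma_0^2=k\sigma^2\ge a^2$. The mean of $k$ independent samples from $N(w,\sigma_0^2I_n)$ has the required law.

To produce one of them, draw $\xi\sim N(0,\sigma_0^2I_n)$ and compute $t=\langle w,\xi\rangle/\sigma_0^2$. Accept with probability $\min\{1,e^{t-1}\}$, and repeat on rejection. Each trial is accepted with probability at least $1/(2e)$.

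The accepted density is proportional to the density of $N(w,\sigma_0^2I_n)$ times $\min\{1,e^{1-t}\}$. So the total variation error is at most the probability that $t>1$ under $N(w,\sigma_0^2I_n)$. Under that law, $t$ is normal with mean and variance both equal to $|w|^2/\sigma_0^2\le a^{-2}\le1/2$. The error is therefore at most $e^{-a^2/8}$.

Since $k\le a^2(1+\sigma^{-2})$ and $a^2e^{-a^2/16}\le6$, the errors of all $mqk$ samples add up to at most $\varepsilon$. By the Chernoff bound, stopping after $O(mqk+\ln(1/\varepsilon))$ trials in total costs at most another $\varepsilon$. This proves part 1. ∎

*Proof of Theorem 4.3.* Apply Proposition 3.2 on $\mathbb I^n$ with $q=\lceil16\Lambda^2\rceil$. The average gradient $\widehat w$ satisfies $\mathbb E|\widehat w-w|^2\le0.063$, so $|\widehat w-w|\le1/2$ with probability at least $0.7$. Alternatively, the values at the origin and the $n$ standard basis vectors give an estimate with $|\widehat w-w|\le2\eta\sqrt n\le1/2$.

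In either case, $v=\widehat w/|\widehat w|$ satisfies $\langle w,v\rangle\ge\sqrt3/2$. Hence
$$\widetilde F_w(x_0-v/2)\le\tfrac18-\tfrac{\sqrt3}4+\eta<0,$$
which proves part 1.

For part 2, use Theorem 4.1 with $m=s=1$, query bound $n$, $\varepsilon=1/20$, and $\sigma$ as in (5). For large $n$, its Lipschitz bound is at most $\Lambda$. If an attack succeeds, then the direction $v$ of $x-x_0$ satisfies $|\langle w,v\rangle|\ge2(1/8-\eta)\ge1/5$.

The simulator turns an attack with $q\le n$ queries into an algorithm as in Lemma B.1 with $k=2q$. By Markov's inequality, the probability of success is at most
$$25\,\frac{q/\sigma^2+2q+2}{n-3}+\frac1{20}.$$
This is at most $0.1$ if $q\le c\min\{\Lambda^2,n\}$, with $c$ small and $n$ large. ∎

*Proof of Theorem 4.2, part 2.* Run the averaging attack above against a simulator that uses $k$ values of $F_w$. It outputs $v$ with $\langle w,v\rangle^2\ge3/4$ with probability at least $0.6$. Lemma B.1 with no samples gives $k+2\ge0.45(n-3)$. Hence $k=\Omega(n)=\Omega(qn/\Lambda^2)$. ∎

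### Appendix C. Proof of Theorem 4.4

We use two known results. In both, $X$ is uniform in $\mathbb I^n$.

**Lemma C.1** (Morrey [20]). Let $f$ be quasiconvex, and let $\psi_k\to0$ uniformly with bounded Lipschitz constants. Then $\liminf_k\mathbb Ef(\nabla\psi_k(X))\ge f(0)$.

**Lemma C.2** (Kinderlehrer and Pedregal [15], with the truncation theorem of Müller [21]). Let $\mu$ be a distribution on the matrices whose rows have norm at most $\lambda$. Suppose $\int f\,d\mu\ge f(0)$ for all quasiconvex $f$. Then there are $(\lambda+o(1))$-Lipschitz maps $\psi_k:\mathbb I^n\to\mathbb R^m$ such that $\psi_k\to0$ uniformly and the law of $\nabla\psi_k(X)$ tends weakly to $\mu$.

For a cube $Q$ and $c>0$, let $\mathrm{cut}_{Q,c}\,\psi$ be obtained by clipping each coordinate of $\psi$ to $[-c\,d_Q,c\,d_Q]$. It vanishes outside $Q$. If $c$-Lipschitz maps are cut to disjoint cubes in this way, their sum is $c$-Lipschitz.

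The maps in Lemma C.2 may be taken to be $\lambda$-Lipschitz, piecewise linear, and zero on $\partial\mathbb I^n$. To see this, extend and mollify them, interpolate on a fine regular triangulation, and multiply by factors tending to 1. The resulting changes of the gradients tend to zero in measure. Then apply $\mathrm{cut}_{\mathbb I^n,\lambda}$, which changes $\psi_k$ only within $\|\psi_k\|_\infty/\lambda$ of the boundary.

*Proof of Theorem 4.4.* The implication (c)⇒(a) is trivial.

Assume (a), and let $F(x)=Wx$. For every key, $\widetilde F-F$ is $(\Lambda+1)$-Lipschitz and bounded by the distortion. By Lemma C.1,
$$\mathbb E_Xf(\nabla\widetilde F(X)-W)\ge f(0)-o(1)$$
uniformly in the key, since otherwise a sequence of keys would contradict that lemma. Averaging over the key and taking the limit gives (b).

Now assume (b), and fix $s,q,\varepsilon,\eta$. The idea is to put the oscillation at one secret scale. Queries much farther apart than this scale get independent noise, and queries much closer get the same answer. A faint padding at all scales hides which one was chosen.

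**Step 1: the mask.** Take $u$, $Z$, $\rho$, and $G=F(\cdot+u)+Z$ from Algorithm 1 and Appendix A, with $\sigma=1$ and with $h$ omitted. By Lemmas A.3 and A.5, an informed attack is stopped with probability at most $\varepsilon$.

Put $S=\lceil q!/\varepsilon\rceil$, $\gamma=\varepsilon/q$, and $\ell_0=\rho$. For $j=1,\dots,S$ in turn, make the following choices. None of them depends on $F$.

1. Let $\Gamma_j$ be a grid of side $a_j=\ell_{j-1}/(2\sqrt n)$ with a uniformly random shift, restricted to the cubes that meet $\Omega$. Put $t_j=\gamma a_j/(4n)$. The *core* of a cube is the set where $d_Q\ge2t_j$. A fixed point lies in a core with probability at least $1-\gamma$.

2. For each $Q\in\Gamma_j$, let $A_Q$ be an affine map whose coefficients are independent and uniform in $[-\omega_j,\omega_j]$. Put
$$P_j=\sum_{Q\in\Gamma_j}\mathrm{cut}_{Q,\varepsilon/S}\,A_Q.$$
Choose $\omega_j>0$ so small that $A_Q$ is always $(\varepsilon/S)$-Lipschitz and is not clipped where $d_Q\ge t_j$.

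3. Choose $0<\tau_j\le\min\{\gamma,\eta,\lambda t_j\}$ with the following property. If an affine map has its matrix entries, and its value at some point of $\mathbb I^n$, bounded by $\tau_j$, then adding it changes the law of $A_Q$ by at most $\gamma$ in total variation.

4. For each $W$, choose an $a_j\mathbb Z^n$-periodic, piecewise linear, $\lambda$-Lipschitz map $\psi_{j,W}$ bounded by $\tau_j$. Require that the law of its gradient at a uniform point has Prokhorov distance less than $\tau_j$ from $\nu_W$, in the maximum norm on entries. Such a map is obtained by rescaling Lemma C.2. By compactness and the continuity of $\nu$, finitely many maps suffice for all $W$.

5. Choose $0<\ell_j\le t_j/2$ so small that each of these finitely many maps is affine on the ball of radius $2\ell_j$ about a uniform point, with probability at least $1-\gamma$.

Let $W_Q$ be the gradient of $F(\cdot+u)$ at the center of $Q$. Let the $U_Q$ be independent and uniform in $[0,a_j]^n$. Put
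$$h_j=\sum_{Q\in\Gamma_j}\mathrm{cut}_{Q,\lambda}\,\psi_{j,W_Q}(\cdot+U_Q),\qquad P=\sum_{i=1}^SP_i.$$
Choose $j\in[S]$ uniformly and define
$$\widetilde F=G+P+h_j.$$
This map is continuous and piecewise linear with finitely many pieces, so it is a Relu DNN [2]. It has Lipschitz bound $1+\lambda+2\varepsilon$ and distortion at most $3\eta$.

**Step 2: three experiments.** Given $j$, a query is a *leader* if it is farther than $\ell_{j-1}$ from all earlier leaders. It is a *follower* of an earlier leader $x_c$ if it is within $\ell_j$ of $x_c$. This leader is unique because $2\ell_j<\ell_{j-1}$. Any other query is *stray*.

Each of the following experiments stops at the first query that is stray or not clear.

- In experiment 1, the answer is $[\widetilde F]_x$.
- In experiment 2, each leader $x_c$ gets a fresh matrix $N_c\sim\nu_{\nabla F(x_c+u)}$ and a fresh affine map $A_c$, distributed as the maps $A_Q$ of $\Gamma_j$. At $x_c$ and its followers, the answer is
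$$[G+P-P_j]_x+A_c+N_c(\cdot-x_c).$$
- Experiment 3 is the same, except that the answer is
$$[G+P]_x+N_c(\cdot-x_c).$$

Experiment 2 does not use $\Gamma_j$. So, except with probability $q\gamma=\varepsilon$, all its leaders lie in cores of $\Gamma_j$. Distinct leaders lie in distinct cubes. The followers of a leader in a core lie in the same cube, in a region where $P_j=A_Q$. Drawing $A_Q$ at its first use therefore couples experiments 2 and 3, with failure probability at most $\varepsilon$.

In experiment 1, consider a clear leader $x_c$ in the core of $Q$, and suppose that all earlier leaders were in cores. Then $W_Q=\nabla F(x_c+u)$, and the pair $(A_Q,U_Q)$ has not been used. Neither $P_j$ nor $h_j$ is clipped within $2\ell_j$ of $x_c$. We make three observations.

- Except with probability $\gamma$, the map $h_j$ is affine on this ball.
- By Strassen's theorem [26], $\nabla h_j(x_c)$ can be coupled with $N_c$ so that their entries differ by at most $\tau_j$, except with probability $\gamma$.
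- In that case, choice 3 applies to $[h_j]_{x_c}-N_c(\cdot-x_c)$, which is independent of $A_Q$. So $A_Q+[h_j]_{x_c}$ can be coupled to equal $A_c+N_c(\cdot-x_c)$, except with probability $\gamma$.

Thus experiments 1 and 2 are within $\varepsilon+3q\gamma=4\varepsilon$, and experiments 1 and 3 are within $5\varepsilon$.

**Step 3: experiment 3 rarely stops.** An informed attack can run experiment 3 by itself. So the experiment stops at a query that is not clear with probability at most $\varepsilon$.

To bound the probability of a stray query, draw in advance a noise matrix for each time and each of the finitely many gradients of $F$. Fix these and all other randomness except $j$. The answers in experiment 3 now depend on $j$ only through the *roles* of the queries, that is, through which queries are leaders and whom the others follow.

The $k$-th query has at most $k$ possible roles. Hence, as $j$ varies, $(x_1,\dots,x_t)$ takes at most $(t-1)!$ values. The distances from a query to an earlier query therefore range over a set of size at most
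$$\sum_{t=1}^q(t-1)\,(t-1)!=q!-1.$$
A stray query requires one of these distances to lie in $(\ell_j,\ell_{j-1}]$. These intervals are disjoint, so fewer than $q!$ values of $j$ produce a stray query. Its probability is at most $q!/S\le\varepsilon$.

**Step 4: the simulator.** The simulator draws $u$, $Z$, $P$, and $j$. At a leader $x_c$, it asks for one value and one noisy gradient of $F$ at $x_c+u$. From these it forms the affine map
$$y\mapsto F(x_c+u)+\big(\nabla F(x_c+u)+N_c\big)(y-x_c).$$
At $x_c$ and its followers, it returns this map plus $[Z+P]_x$. At a stray query it returns zero.

Since $\ell_j<\rho$, this is exactly experiment 3 until that experiment stops. By Steps 2 and 3, the mask is $(q,7\varepsilon)$-safe with noise $\nu$.

Finally, let $F(x)=Wx$. The first simulated gradient is $W+N+\nabla(Z+P)(x)$, where $N\sim\nu_W$ and the rows of the last term have norm at most $2\varepsilon$. Letting $\varepsilon,\eta\to0$ gives (c). The theorem is proved. ∎
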